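# The Capacity of Weak Supervision: How Teacher Size and Ground-Truth Labels Limit Feature Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong (W2S) generalization, ground-truth labels reach a pre-trained strong model only through a weaker model. We determine how much of their value can survive. The reward is a polynomial single-index function on $\mathbb R^d$, and pre-training has located its feature in an $s$-dimensional subspace that the weak model does not know. If the weak model is trained on $n$ labels and stored in $B$ bits, the smallest error achievable by any pair of algorithms is $1\wedge s/n_{\rm eff}$, up to logarithmic factors. For even links and $n\ll d$, we prove that $n_{\rm eff}=n\wedge B/d$. For all other links, and for $n\gg d$, we have $n_{\rm eff}=n$. Thus a teacher that cannot yet solve an even task is worth no more than the raw examples that would fit in its weights, whatever its architecture or optimizer. The proof rests on a strong data processing inequality whose constant is the top eigenvalue of the posterior second moment. We also show that online SGD attains this limit. A two-layer teacher with $\tilde O(s)$ neurons and $\tilde O(s)$ labels stays at chance, yet a student trained on its nonlinearly transformed outputs recovers the feature.

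## 1 Introduction

Burns et al. (2024) observed that a large pre-trained model, fine-tuned only on the predictions of a small one, often ends up more accurate than its supervisor. They proposed this *weak-to-strong* (W2S) generalization as a test bed for human oversight of more capable systems, and attributed it to elicitation. On this view, the strong model nearly knows the task already, and the supervisor only has to point at it.

Awano and Suzuki (2026) made elicitation precise. In their model, a task is a single-index reward on $\mathbb R^d$, and pre-training supplies an $s$-dimensional subspace containing its feature direction. For even links, they prove that SGD on $\tilde O(s^{3/2})$ transformed weak labels finds the feature. Their weak model, however, must already have solved the task. They construct it from $\tilde O(d^{p/2}s^{(p-2)/2})$ ground-truth labels, where $p$ is the information exponent, and the student's guaranteed error is no smaller than the teacher's. With direct supervision, the strong model would need only $\tilde O(s)$ labels.

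This leaves open how little a supervisor can know, and how small it can be, while still eliciting the feature. The idea of elicitation suggests that very little should suffice, since a direction in a known subspace takes only $\tilde O(s)$ bits to specify. But the supervisor does not know what the student knows. We determine the cost of this ignorance, optimizing over all teachers and all students.

**Contributions**

- **The capacity of weak supervision.** For every polynomial link, we find the optimal W2S error in terms of the teacher's labels $n$ and size $B$, up to logarithmic factors (Theorem 1). For even links, elicitation requires either about $d$ labels, enough for the teacher to solve the task alone, or about $sd$ bits, enough to store the student's whole training set. For all other links, one neuron and about $s$ labels suffice.
- **Incompressibility of an unsolved task.** In any rotation-invariant problem, a $B$-bit summary of the data carries at most $2B\,\mathbb E\|\mathbb E[\theta\theta^\top\mid\text{data}]\|$ nats about the hidden direction $\theta$ (Proposition 1). For even links, the coefficient of $B$ remains $\tilde O(1/d)$ until $n$ is nearly $d$.
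- **SGD attains the capacity.** A two-layer teacher trained by online SGD, and a student trained by online SGD on its transformed outputs, reach the optimal rate (Theorem 2). The teacher is at chance and the student's error vanishes. We also find the exact critical width for this pair.

**Related work**

*Weak-to-strong generalization.* Most quantitative results analyze specified linear or random-feature learners (Wu and Sahai, 2025; Dong et al., 2025; Medvedev et al., 2025; Wu et al., 2026; Oliveira and Paquette, 2026). Wu and Sahai obtain a good classifier from a near-chance teacher under spiked covariances. Medvedev et al. rule out such boosting in regression for a broad class of fixed-feature methods. Li and Cai (2026) separate a supervisor's accuracy from its value to a linear student. Feature learning is studied by Moniri and Hassani (2025), Oh et al. (2025), Yao et al. (2026), and Awano and Suzuki (2026), all with informative teachers. To our knowledge, no earlier W2S lower bound covers all teachers of a given size together with all students.

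*Estimation from compressed data.* Our problem is remote source coding with side information at the decoder (cf. Wyner and Ziv, 1976). Lower bounds under bit constraints commonly use strong data processing (Braverman et al., 2016; Feldman et al., 2025) or pointwise Fisher information (Barnes et al., 2020). Our teacher processes its whole sample jointly with unlimited memory, and pointwise bounds cannot give our result (Section 3.2). We use the entropy inequality on $SO(d)$ of Barthe et al. (2011), which extends Carlen et al. (2004). The new step is to take the Bayesian posterior as its system of weights, and to control that posterior as an Ising model.

*Single-index models.* Information and generative exponents are studied by Ben Arous et al. (2021), Damian et al. (2024), and Lee et al. (2024). The upper bounds in Theorem 1 use standard spectral estimators (Mondelli and Montanari, 2019; Lu and Li, 2020). Feature information can precede accuracy (Barak et al., 2022; Zhu et al., 2026), and gradient second moments can have informative outliers (Ben Arous et al., 2024). Demir and Doğan (2026) track a Gram matrix under SGD, as we do in a different regime. Theorem 2 shows that such hidden information passes through a model's outputs at the optimal rate.

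## 2 Problem setting

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $P_\theta^\perp=I-\theta\theta^\top$, and $\tilde\nabla$ for the spherical gradient. The standard normal density is $\phi$, and $\mathrm{He}_k$ is the $k$-th Hermite polynomial. For a univariate $f$, $\mathbb Ef$ is its Gaussian mean. Limits are taken as $d\to\infty$, and $\tilde O$ hides powers of $\log d$. *With high probability* (w.h.p.) means with probability $1-d^{-\omega(1)}$. We fix an arbitrary constant $C_0>1$. Other constants may depend on $C_0$, on $\alpha$ below, and on the link and activation functions.

### 2.1 Reward model

We use the target task of Awano and Suzuki (2026), with a uniform prior.

**Assumption 1 (Reward and pre-trained subspace).** Let $s=\lceil d^\alpha\rceil$ with $\alpha\in(0,1)$. The subspace $V\subset\mathbb R^d$ is uniformly random of dimension $s$, with orthogonal projection $\Sigma$. The feature $\theta$ is uniform on $V\cap S^{d-1}$. The reward is $r^*(x)=\sigma^*(\theta^\top x)$, where
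$$\sigma^*=\sum_{k=p}^q\frac{\alpha_k}{\sqrt{k!}}\mathrm{He}_k,\qquad p\ge1,\quad \alpha_p\ne0,\quad\sum_k\alpha_k^2=1 .$$
The data $D=(X,y)$ consist of $n$ independent pairs $x_i\sim\mathcal N(0,I_d)$, $y_i=r^*(x_i)+\zeta_i$, with $\zeta_i\sim\mathcal N(0,1)$.

Equivalently, $\theta$ is uniform on $S^{d-1}$ and, given $\theta$, the space $V\cap\theta^\perp$ is uniform in $\theta^\perp$ and independent of $D$.

### 2.2 Weak model

**Assumption 2 (Weak model).** The weak model is a string $M\in\{0,1\}^B$ computed from $D$ by an arbitrary, possibly randomized, algorithm.

This covers every architecture and optimizer. A network with $P$ parameters of logarithmic precision has $B=\tilde O(P)$. In particular, a two-layer network of width $N$ has $B=\tilde O(Nd)$.

*Remark.* The weak model does not know $V$, and this is the strong model's advantage. If the weak model's own pre-training supplies a subspace $V'\supset V$, then $d$ should be read as $\dim V'$. Awano and Suzuki initialize their weak model inside $V$ itself.

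### 2.3 Strong model

The strong model computes a unit vector $\hat v$ from $(M,V)$ by an arbitrary algorithm. It may read the teacher's weights, query it without limit, and share randomness with it. The optimal W2S error is
$$\mathcal R^*(n,B)=\inf_{\text{weak, strong}}\ \mathbb E\big[1-(\theta^\top\hat v)^2\big].$$

## 3 The capacity of weak supervision

### 3.1 Main results

**Theorem 1 (Optimal W2S error).** Under Assumptions 1 and 2, there is a constant $C$ such that the following holds with $\Lambda=\log^Cd$ for all large $d$. If $B\ge d\log^2d$ and $1\le n\le d^{C_0}$, then
$$\frac{s}{s+\Lambda\,n_{\rm eff}}\ \le\ \mathcal R^*(n,B)\ \le\ \frac{\Lambda\,s}{n_{\rm eff}}$$
in each of the following cases.

| Case | Link | Labels | $n_{\rm eff}$ |
|---|---|---|---|
| (a) | even | $n\le d/\log^5d$ | $n\wedge B/d$ |
| (b) | even | $n\ge\Lambda d$ | $n$ |
| (c) | not even | any | $n$ |

The main content is the lower bound in case (a). A student with $k\geq s$ ground-truth labels of its own has optimal error $\tilde\Theta(s/k)$, so $n_{\rm eff}$ is the number of labels that the teacher is worth. The theorem has three consequences, each up to logarithmic factors.

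1. **Pre-training saves a small teacher no labels.** If the link is even and $B\ll sd$, every student has vanishing alignment while $n\ll d$. Once $n$ passes $d$, the optimal error drops from $1-o(1)$ to $s/d$.
2. **Size can replace competence.** If $B\gg sd$ and $s\ll n\ll d$, the student's error vanishes. The teacher itself is necessarily at chance, since any estimator that does not know $V$ has expected squared alignment $O(n/d)$ (Lemma 1 with $s=d$).
3. **Symmetry decides which law applies.** The information exponent does not affect the rate. What matters is whether the link is even, that is, whether its generative exponent is 2 or 1.

The following general inequality drives the lower bound.

**Proposition 1 (Incompressibility).** Let $u\in S^{d-1}$ and $D=(X,y)$ be random. Suppose that $(Ou,XO^\top,y)$ has the law of $(u,X,y)$ for every $O\in SO(d)$. Then every function $M$ of $D$ with at most $2^B$ values satisfies
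$$I(u;M)\le 2B\ \mathbb E\big\|\mathbb E[uu^\top\mid D]\big\| .$$

*Remark (Prediction error).* Theorem 1 also determines the optimal value of $\mathbb E\|\hat r-r^*\|_{L^2}^2$ up to logarithmic factors. With $c=\theta^\top v$,
$$\|\sigma^*(v^\top\cdot)-r^*\|_{L^2}^2=2\Big(1-\sum_k\alpha_k^2c^k\Big).$$
This is at least $1-c^2$, so the ridge function nearest to any $\hat r$ has $1-c^2\le4\|\hat r-r^*\|_{L^2}^2$. It is at most $2q(1-c^2)$ if the link is even or $c\ge0$. Our estimator in case (c) has $c\ge0$ with probability $1-O(1/n)$.

*Remark (Many teachers).* Fisher information adds over independent datasets. Our proof therefore also covers polynomially many teachers, each in case (a). Together they are worth $\tilde O(B_{\rm total}/d)$ labels, even if they have jointly seen far more than $d$.

### 3.2 Proof sketch of Theorem 1

A van Trees argument bounds the student's error below by about $s/(s+J)$. Here $J$ is the Fisher information of $M$ per direction, averaged over $\theta$ (Lemma 1). The task is to show $J=\tilde O(B/d)$. This is false pointwise: for any fixed $\theta_0$, the teacher can send the score at $\theta_0$ in $\tilde O(d)$ bits and keep information of order $n$ there. The proof must use the teacher's ignorance of $\theta$.

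First, Proposition 1 turns ignorance into incompressibility. Rotating the data rotates the posterior. If the posterior is spread over many directions, information about the rotation is diluted among them.

Second, the posterior is spread out when the link is even. Even after revealing each $|\theta^\top x_i|$, the signs remain unknown. For $n\ll d$, their law is dominated by a high-temperature Ising model, so the posterior second moment has norm $\tilde O(1/d)$ (Lemma 4).

These two steps bound mutual information, which identifies the threshold but not the rate. To reach Fisher information, we move a small amount of label noise inside the link by analytic continuation (Lemma 3). Up to negligible total variation, the data then depend on $\theta$ only through a Gaussian perturbation of $\theta$. For a Gaussian channel, mutual information controls Fisher information.

## 4 W2S learning by SGD

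The upper bound in case (a) can be reached by storing examples. We now show that ordinary training reaches it too, with a student that sees only the teacher's outputs. The weak model is
$$r^w(x)=\frac1N\sum_{j=1}^Na_j\sigma(w_j^\top x),\qquad a_j\in\{\pm1\}\ \text{fixed}.$$
Let $W$ have rows $w_j^\top$, and let $F=\sqrt N\,r^w$ be the output on unit scale.

**Algorithm 1 (Online SGD for both models).**

*Phase I: weak model.* Draw the $w_j$ independently and uniformly from $S^{d-1}$. For each of the $n$ examples $(x,y)$ in turn, update all neurons by
$$g_j=\big(\psi(y)-\iota\,r^w(x)\big)a_j\sigma'(w_j^\top x),\qquad w_j\leftarrow\frac{w_j+\eta g_jP_{w_j}^\perp x}{\|w_j+\eta g_jP_{w_j}^\perp x\|}.$$
Here $\iota=1$ gives the squared loss and $\iota=0$ the correlation loss.

*Phase II: strong model.* Draw $v$ uniformly from $V\cap S^{d-1}$. For $T$ steps, draw a fresh $x\sim\mathcal N(0,I_d)$ and a weak label $\tilde y$ with $\mathbb E[\tilde y\mid x]=\mathcal T(F(x))$. Update
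$$v\leftarrow v+\eta_s\,b\,\tilde y\,(v^\top x)\,\Sigma x,\qquad v\leftarrow v/\|v\|.$$
Output the final iterate $\hat v$.

Phase II is projected SGD on the correlation loss for a quadratic neuron with sign $b$. Pre-training enters by confining that neuron to $V$.

**Assumption 3 (Activation and label maps).**

1. The activation $\sigma$ is $C^2$ with polynomially bounded derivatives and is not quadratic. It satisfies $\mathbb E\sigma=\mathbb E\sigma'=\mathbb E[\sigma\sigma']=0$ and $c_\sigma:=\mathbb E[\sigma'^2+\sigma\sigma'']\ne0$.
2. The map $\psi$ is a polynomial with $\lambda:=\mathbb E[\psi(y)^2((\theta^\top x)^2-1)]/\mathbb E\psi(y)^2>0$.
3. The derivatives of $\mathcal T$ of orders 2 to 5 are bounded by a constant. The number $c_{\mathcal T}:=\mathbb E_{u\sim\mathcal N(0,\mathbb E\sigma^2)}\mathcal T''(u)$ is bounded away from zero. Either $\mathbb E\sigma''=0$ or $\mathcal T(u)=u^2$.
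4. There is $\mathsf v\ge1$ with $\mathbb E[\tilde y^4\mid x]\le\mathsf v^2(1+F(x)^8)$.

*Remark.* Condition 1 holds for $\mathrm{He}_k$ with $k\ge3$, and for $\cos z-e^{-1/2}$. Condition 2 holds with $\psi(y)=y$ and $\lambda=p$ when $\sigma^*=\mathrm{He}_p/\sqrt{p!}$. Some $\psi$ works for every link (Lemma 5).

Squared labels satisfy conditions 3 and 4 with $\mathsf v=1$. When $\mathbb E\sigma''=0$, so do the binary labels $\mathbf 1\{F(x)+\zeta>1\}$. The transformation of Awano and Suzuki, $\bar re^{\bar r}$ with $\bar r=\mathrm{clip}(r^w,\pm1/\log d)$, is then also covered, with $\mathsf v=O(N)$. Indeed, on polynomially many queries it agrees w.h.p. with $\mathcal T(F)/N$, where $\mathcal T(u)=N\chi(u/\sqrt N)$ and $\chi\in C_c^\infty$ equals $te^t$ on $[-1,1]$.

Set $\gamma=\mathbb E\psi(y)^2\,\mathbb E\sigma'^2$, $h=\gamma\eta^2d$, and $\lambda_n=\lambda(1-(1-h)^n)$.

**Theorem 2 (Optimal elicitation from a teacher at chance).** Suppose Assumptions 1 and 3 hold, and let $\Lambda=\log^Cd$ with $C$ sufficiently large. Suppose that
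$$N\ge s/C_0,\qquad \frac\Lambda d\le h\le\frac1{\Lambda N},\qquad\frac1h\le n\le d^{C_0}.$$
Run Algorithm 1 with $T\ge\Lambda\mathsf vNd^2$, $\eta_s=d\log^3d/T$, and $b=\mathrm{sign}(c_\sigma c_{\mathcal T})$. With probability $1-o(1)$:

1. **The teacher is at chance.** Every function of $Wx$ has squared correlation $O((N/d)^p)$ with $r^*$.
2. **The student learns the feature.** We have $1-(\theta^\top\hat v)^2=O(s/N)$.
3. **The critical width is sharp.** If $N/s\to\kappa\in(0,\infty)$ and $\lambda_n\to\bar\lambda$, then
$$(\theta^\top\hat v)^2=\frac{(\kappa\bar\lambda^2-1)_+}{\kappa\bar\lambda^2+\bar\lambda}+o(1).$$

For $N\le d/\Lambda^2$, we may take $h=1/(\Lambda N)$ and $n=\lceil\Lambda N\rceil$. Since the teacher has $Nd$ weights, the error $s/N$ matches Theorem 1(a): each neuron is worth about one ground-truth label. The whole pipeline needs only $\tilde O(s)$ such labels, for every $p$.

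*Proof idea.* At these learning rates, the teacher's neurons move by gradient noise. The noise has variance larger by a factor $1+\lambda$ along $\theta$. Hence $\|W\theta\|^2\approx(1+\lambda_n)N/d$, only a constant factor above initialization, while $WW^\top\approx I$ (Lemma 6). The curvature of $\mathcal T$ exposes this excess variance, because
$$\mathbb E[\mathcal T(F)(xx^\top-I)]\approx c_\sigma c_{\mathcal T}\,W^\top W/N$$
by Lemma 7. On $\mathbb R^d$, the matrix $W^\top W$ has no outlier. On $V$, it is a rescaled spiked sample covariance with $N$ samples in dimension $s$ (Lemma 8). Phase II is Oja's (1982) iteration for its top eigenvector (Lemma 9).

## 5 Discussion

**Limitations.** Theorem 1 is tight only up to logarithmic factors, and for even links it leaves a polylogarithmic window around $n=d$. Theorem 2 excludes activations with a linear component, such as plain ReLU. Its student uses isotropic queries and many more weak labels than that of Awano and Suzuki. It learns the direction but not an unknown link. We do not study forgetting of other tasks.

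**Future work.** It is natural to conjecture that, for teachers of size $\tilde O(d)$, the jump in Theorem 1 occurs exactly at the information-theoretic weak recovery threshold. Our proof reduces this to bounding the posterior second moment up to that threshold. Another question is how the required size falls when the student can send a short message to the teacher before training.

## A Full proof of Theorem 1: lower bound

**Notations.** Symbols introduced in an appendix are local to it. Here $L=\log d$, and information is measured in nats. By conditioning on their random seeds, we may take both algorithms to be deterministic. We may also assume $\hat v\in V$, since projecting onto $V$ and normalizing cannot decrease $|\theta^\top\hat v|$.

### A.1 From Fisher information to error

The following is a spherical van Trees inequality (cf. Gill and Levit, 1995).

**Lemma 1.** Let $s\ge4$. Suppose $M$ takes finitely many values and is independent of $V$ given $\theta$, with smooth positive probabilities $p(m\mid\theta)$. Put $S=\tilde\nabla_\theta\log p(M\mid\theta)$ and $J=\mathbb E\|S\|^2/(d-1)$. Then
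$$\mathbb E[1-(\theta^\top\hat v)^2]\ge\frac s{s+4J+4}.$$

*Proof.* Let $c=\theta^\top\hat v$ and $\bar c=\mathbb Ec^2$. Fix $(V,m)$. On the unit sphere of $V$, the function $\theta\mapsto c^2$ has gradient $2c(\hat v-c\theta)$ and Laplacian $2-2sc^2$. Integrating by parts against $p(m\mid\theta)$ and averaging gives
$$s\bar c-1=\mathbb E[c(\hat v-c\theta)^\top\Sigma S]\le\sqrt{\mathbb E[c^2(1-c^2)]\ \mathbb E\|\Sigma S\|^2}.$$
Given $(\theta,M)$, the space $V\cap\theta^\perp$ is uniform, so $\mathbb E\|\Sigma S\|^2=(s-1)J$. By Jensen's inequality, $\mathbb E[c^2(1-c^2)]\le\bar c(1-\bar c)$.

If $\bar c\ge2/s$, the left side is at least $s\bar c/2$, and we obtain $s\bar c\le4J(1-\bar c)$. Otherwise $\bar c<2/s\le4/(s+4)$. Either case gives the claim. ∎

The score of $M$ is a conditional expectation of the score of $D$, which is $\sum_i\zeta_i\,{\sigma^*}'(\theta^\top x_i)P_\theta^\perp x_i$. Hence
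$$J\le n\,\mathbb E[({\sigma^*}')^2].\tag{1}$$
This proves the lower bound whenever $n_{\rm eff}=n$. In Sections A.3–A.5, the link is even and $B/d\le n\le d/L^5$.

### A.2 Proof of Proposition 1

The next lemma is a form of the entropic Brascamp–Lieb inequality on $SO(d)$ (Barthe et al., 2011). We include the heat-flow proof. For a density $Q$ with respect to the uniform probability measure, write $\mathrm{Ent}(Q)=\int Q\log Q$.

**Lemma 2.** Let $O\in SO(d)$ have a bounded density $Q$, and let $u\in S^{d-1}$ be independent of $O$. The density $f$ of $Ou$ satisfies $\mathrm{Ent}(f)\le2\|\mathbb Euu^\top\|\,\mathrm{Ent}(Q)$.

*Proof.* For $i<j$, put $E_{ij}=e_ie_j^\top-e_je_i^\top$. Let $\mathcal L_{ij}$ differentiate along left multiplication by $e^{tE_{ij}}$, on either $SO(d)$ or the sphere. On both spaces, $\Delta=\sum_{i<j}\mathcal L_{ij}^2$ is the Laplacian. Define $\mathcal I(Q)=\sum_{i<j}\int Q(\mathcal L_{ij}\log Q)^2$. On the sphere, this equals $\int Q\|\tilde\nabla\log Q\|^2$.

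Let $Q_t=e^{t\Delta}Q$ and $f_t=e^{t\Delta}f$, which are smooth and positive for $t>0$. Since $\mathcal L_{ij}[\varphi(Ou)]=(\mathcal L_{ij}\varphi)(Ou)$, the vector $Ou$ has density $f_t$ when $O\sim Q_t$.

Fix $t>0$. Put $\varphi=\log f_t$ and $R(O)=\sum_{i<j}(\mathcal L_{ij}\log Q_t)(O)E_{ij}$. Integrating by parts on the sphere and then on the group gives, with $O\sim Q_t$,
$$\mathcal I(f_t)=-\mathbb E[(\Delta\varphi)(Ou)]=\mathbb E[\tilde\nabla\varphi(Ou)^\top R(O)Ou]\le\sqrt{\mathcal I(f_t)\ \mathbb E\|R(O)Ou\|^2}.$$
By independence,
$$\mathbb E\|R(O)Ou\|^2\le\|\mathbb Euu^\top\|\,\mathbb E\|R(O)\|_F^2=2\|\mathbb Euu^\top\|\,\mathcal I(Q_t).$$
Thus $\mathcal I(f_t)\le2\|\mathbb Euu^\top\|\mathcal I(Q_t)$. Integrate over $t$, using de Bruijn's identity $\mathrm{Ent}(Q)=\int_0^\infty\mathcal I(Q_t)\,dt$ on both spaces. ∎

*Proof of Proposition 1.* Realize $(u,X,y)$ as $(Ou_0,X_0O^\top,y_0)$, where $(u_0,X_0,y_0)$ has the same law and $O$ is an independent Haar rotation. Since $u$ is independent of $D_0=(X_0,y_0)$, we have $I(u;M)\le I(u;M\mid D_0)$.

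Given $D_0$, the message is a function of $O$. Given also $M=m$, the rotation has a bounded density with $\mathrm{Ent}=-\log\mathbb P(M=m\mid D_0)$. The vector $u_0$ remains independent of $O$, with its law given $D_0$. Apply Lemma 2 and average over $m$, using that the Shannon entropy of $M$ is at most $B\log2\le B$. Then average over $D_0$. ∎

### A.3 Moving noise inside the link

Let $\tau=L^{-2q-4}$.

**Lemma 3.** There is a Markov kernel $k(\cdot\mid t)$ on $\mathbb R$ with $k(\cdot\mid t)=k(\cdot\mid-t)$ such that, for $|z|\le L$ and $\xi\sim\mathcal N(0,1)$,
$$\mathrm{TV}\big(\mathbb E\,k(\cdot\mid z+\sqrt\tau\xi),\ \mathcal N(\sigma^*(z),1)\big)=O(e^{-L^2/2}).$$

*Proof.* For $w\in\mathbb C$, put $f_w(y)=\mathrm{Re}\,\phi(y-\sigma^*(w))$. Consider the box $|\mathrm{Re}\,w|\le2L$, $|\mathrm{Im}\,w|\le\sqrt\tau L$. There $\sigma^*(w)=a+ib$ with $|b|=O(\sqrt\tau L^q)\le1/L$, and
$$f_w(y)=e^{b^2/2}\phi(y-a)\cos(b(y-a)).$$
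This function integrates to one and is positive for $|y-a|\le L$. Its normalized positive part $\bar f_w$ therefore satisfies $\|\bar f_w-f_w\|_{L^1}=O(e^{-L^2/2})$. Outside the box, set $\bar f_w=\phi$.

Let $k(\cdot\mid t)$ have density $\mathbb E\bar f_{t+i\sqrt\tau\xi'}$, where $\xi'$ is another standard normal. The kernel is even in $t$ because $\bar f_{-w}=\bar f_w$.

The event $\{\xi^2+\xi'^2\le L^2\}$ has probability $1-e^{-L^2/2}$. On it, $w=z+\sqrt\tau(\xi+i\xi')$ lies in the box and has a law that is rotation-invariant about $z$. Since $w\mapsto f_w(y)$ is harmonic, its conditional mean is $f_z(y)=\phi(y-\sigma^*(z))$. ∎

**The smoothed model.** Write $\Gamma=XX^\top/d$, and draw $X$ conditioned on $\|\Gamma-I\|\le1/(20L^2)$. This event holds w.h.p. by Lemma 11(c). Draw $g\sim\mathcal N(0,I_d)$ and, given $X$, an independent $\tilde\xi\sim\mathcal N(0,I-\Gamma/2)$. Set
$$z=X\theta,\qquad\xi=\frac{Xg}{\sqrt{2d}}+\tilde\xi,\qquad\vartheta=\theta+\sqrt\nu\,g,\qquad\nu=\frac\tau{2d}.$$
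Finally, draw $y_i\sim k(\cdot\mid z_i+\sqrt\tau\xi_i)$ independently.

The vector $\xi$ is standard normal and independent of $(V,\theta,X)$. By Lemma 3, the law of $(V,\theta,D)$ is therefore within total variation $d^{-\omega(1)}$ of the original one. Moreover,
$$z+\sqrt\tau\xi=X\vartheta+\sqrt\tau\tilde\xi,\tag{2}$$
so $V\to\theta\to\vartheta\to D\to M$ is a Markov chain. We work in this model from now on. It is rotation-invariant, and we put $u=\vartheta/\|\vartheta\|$.

### A.4 The posterior is spread out

**Lemma 4.** In the smoothed model, $\mathbb E\|\mathbb E[uu^\top\mid D]\|=O(L^2/d)$.

*Proof.* Let $\epsilon_i=\mathrm{sign}(z_i)$. Let $\mathcal F$ be generated by $D$ and all the pairs $(|z_i|,\epsilon_i\xi_i)$. By Jensen's inequality, it suffices to condition on $\mathcal F$ in place of $D$. The $\mathcal F$-measurable event $\max_i(|z_i|\vee|\xi_i|)\le L$ holds w.h.p., and we restrict to it.

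*Law of the signs.* Given $X$, the density of $z$ is proportional to $(1-z^\top\Gamma^{-1}z/d)_+^{(d-n-2)/2}$. The density of $\xi_i$ and the kernel $k$ are even, so they contribute no dependence on $\epsilon$. Hence $\mathbb P(\epsilon\mid\mathcal F)\propto e^{\Phi(\mathcal E(\epsilon))}$, where
$$\Phi(t)=\tfrac{d-n-2}2\log(1-t/d),\qquad\mathcal E(\epsilon)=\|z\|^2+\epsilon^\top A\epsilon,$$
and $A=\mathrm{diag}(|z|)(\Gamma^{-1}-I)\mathrm{diag}(|z|)$. We have $\|A\|\le1/8$ and $0\le\mathcal E\le2nL^2\le d/2$. On $[0,d/2]$, we have $|\Phi'|\le1$ and $-2/d\le\Phi''\le0$.

*Comparison with an Ising model.* For $t\in[0,d/2]$, let $\pi_t\propto e^{\Phi'(t)\mathcal E}$. This is the Ising measure with interaction matrix $2\Phi'(t)A+I/4$, which lies between $0$ and $I/2$. It has mean zero by symmetry. Let $A^\circ$ be the off-diagonal part of $A$, so that $\|A^\circ\|\le1/4$. Lemma 11(a), applied to linear functions and to $\mathcal E$, gives
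$$\mathbb E_{\pi_t}\epsilon\epsilon^\top\preceq2I,\qquad\mathrm{Var}_{\pi_t}(\mathcal E)\le8\,\mathbb E_{\pi_t}\|A^\circ\epsilon\|^2\le n/2 .$$
The continuous map $t\mapsto\mathbb E_{\pi_t}\mathcal E$ sends $[0,d/2]$ to itself. Choose $t$ to be a fixed point. Then
$$\Phi(\mathcal E)=\Phi(t)+\Phi'(t)(\mathcal E-t)-R,\qquad0\le R\le(\mathcal E-t)^2/d .$$
By Jensen's inequality, $\mathbb E_{\pi_t}e^{-R}\ge e^{-n/(2d)}\ge1/2$. Therefore $\mathbb P(\epsilon\mid\mathcal F)\le2\pi_t(\epsilon)$, and $\mathbb E[\epsilon\epsilon^\top\mid\mathcal F]\preceq4I$. It follows that
$$\mathbb E[zz^\top\mid\mathcal F]\preceq4L^2I,\qquad\mathbb E[\xi\xi^\top\mid\mathcal F]\preceq4L^2I.\tag{3}$$

*Return to $u$.* Write $\theta=X^\top(XX^\top)^{-1}z+\theta_\perp$. Given $(X,z,\xi,y)$, the vector $\theta_\perp$ is uniform on a sphere of radius at most one in $\ker X$. By (3),
$$\|\mathbb E[\theta\theta^\top\mid\mathcal F]\|\le\frac{8L^2}d+\frac1{d-n}.$$
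Given $(X,\theta,\xi,y)$, the vector $g$ is Gaussian with mean $X^\top\xi/\sqrt{2d}$ and covariance at most $I$. Thus $\|\mathbb E[gg^\top\mid\mathcal F]\|\le1+4L^2$. Finally,
$$uu^\top\preceq8\theta\theta^\top+8\nu gg^\top+\mathbf 1\{\|\vartheta\|<1/2\}\,I .$$
Since $\nu\le1/d$ and $\|\vartheta\|\ge1/2$ w.h.p., the claim follows. ∎

### A.5 Conclusion

Proposition 1 and Lemma 4 give $I(u;M)=O(BL^2/d)$.

The radius $\|\vartheta\|$ is independent of $(u,X)$ and has variance at most 2. Given $(u,X)$, the vector (2) is a Gaussian observation of this scalar, with precision at most $8d/\tau$. The capacity of the Gaussian channel gives
$$I(\|\vartheta\|;M\mid u)\le\tfrac12\log(1+16d/\tau)\le L .$$
Since $B\ge d$, we conclude that $I(\vartheta;M)=O(BL^2/d)$.

By the Markov property, $p(m\mid\theta)$ is a Gaussian convolution. It is smooth and positive for every message that occurs, and its Euclidean log-gradient is $\nu^{-1/2}\mathbb E[g\mid\theta,M=m]$. Any law with mean $\mu$ has KL divergence at least $\|\mu\|^2/2$ from $\mathcal N(0,I)$. Therefore
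$$(d-1)J\le\frac2\nu I(g;M\mid\theta)=\frac2\nu\big(I(\vartheta;M)-I(\theta;M)\big)\le\frac{4d}\tau I(\vartheta;M).$$
So $J=O(L^{2q+6}B/d)$. Apply Lemma 1 in the smoothed model. Returning to the original model changes the expected error by $d^{-\omega(1)}$. As $1\le B/d\le d$, this change is absorbed by increasing $\Lambda$. ∎

## B Full proof of Theorem 1: upper bound

The first two assertions below follow from Lee et al. (2024). We give a direct proof. Write $z=\theta^\top x$.

**Lemma 5.** There is a polynomial $\psi_2$ with $\mathbb E[\psi_2(y)(z^2-1)]>0$. If $\sigma^*$ is not even, there is a polynomial $\psi_1$ with $\mathbb E[\psi_1(y)z]>0$. For a large constant $c$, the map $\psi=\psi_2+c$ satisfies Assumption 3(2).

*Proof.* Put $f=\sigma^*$. Since $\mathbb E[\mathrm{He}_j(y)\mid z]=f(z)^j$, it suffices to consider powers of $f$.

The integrand of $\mathbb E[f^{2j}(z^2-1)]$ is negative only on a compact set, and $|f|$ is unbounded. The expectation is therefore positive for large $j$.

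If $f$ is odd, the same argument shows $\mathbb E[f^{2j}\cdot zf]\ne0$ for large $j$. If $f$ is neither odd nor even, then $f(z)^2-f(-z)^2$ is a nonzero polynomial. After a reflection, we may assume it is positive for large $z$. For such $z$,
$$f(z)^{2j}-f(-z)^{2j}\ge f(z)^{2j-2}\big(f(z)^2-f(-z)^2\big).$$
Integrating against $z\phi(z)$ on $(0,\infty)$ shows $\mathbb E[zf^{2j}]\ne0$ for large $j$. Choose the sign of $\psi_1$ accordingly.

Finally, $\mathbb E[(\psi_2(y)+c)^2(z^2-1)]$ is affine in $c$ with positive slope. ∎

We have $\mathbb E[\psi_2(y)xx^\top]=c_0I+c_1\theta\theta^\top$ with $c_1>0$. Consider $k\le d^{C_0}$ examples projected onto a known $d'$-dimensional space containing $\theta$. Truncation and Lemma 11(b) show that the empirical matrix has error $\tilde O(\sqrt{d'/k}+d'/k)$ w.h.p. By the Davis–Kahan theorem, its top eigenvector $w$ satisfies
$$1-(\theta^\top w)^2=\tilde O(d'/k).\tag{4}$$

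Next, suppose the teacher sends a vector $w$ and the student outputs $\hat v=\Sigma w/\|\Sigma w\|$. Averaging over $V$ gives
$$\mathbb E[1-(\theta^\top\hat v)^2\mid\theta,w]\le\frac{s-1}{d-1}\cdot\frac{\|P_\theta^\perp w\|^2}{(\theta^\top w)^2}.\tag{5}$$
All numbers sent below are polynomially bounded w.h.p. Rounding each to $O(\log d)$ bits adds an arbitrarily small inverse polynomial error.

*Case (a).* The teacher stores $k=n\wedge\lfloor B/(d\log^2d)\rfloor$ examples. The student applies (4) in $V$.

*Case (b).* The teacher applies (4) in $\mathbb R^d$, where the error is $\tilde O(d/n)\le1/2$. Then (5) gives $\tilde O(s/n)$.

*Case (c).* The teacher sends $w=n^{-1}\sum_i\psi_1(y_i)x_i$. By Chebyshev's inequality, $\theta^\top w$ exceeds a positive constant with probability $1-O(1/n)$. Also, $\mathbb E\|P_\theta^\perp w\|^2=O(d/n)$. Then (5) gives $O(s/n)$. ∎

## C Full proof of Theorem 2: W2S learning by SGD

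**Notations.** Let $\delta=\Lambda^{-1/4}$. The symbol $\ell$ denotes polylogarithmic factors whose exponents do not depend on $\Lambda$. We choose $\Lambda$ so that $\ell\delta=o(1)$. The hypotheses give
$$hN\le\delta^4,\qquad\eta=O(\delta^2h),\qquad N/d\le\delta^8,\qquad N^{-1/2}\le\delta^4 .$$
Define
$$G=WW^\top,\quad\Delta=G-I,\quad m=W\theta,\quad Q=\tfrac dN\|m\|^2,\quad z=Wx,\quad z_0=\theta^\top x .$$
Write $D_v=\mathrm{diag}(v)$ and $S_v=\sum_jv_ja_j\sigma'(z_j)$. Call $W$ *regular* if $\|\Delta\|\le\delta$ and $Q\le2+\lambda$.

For regular $W$, the projection of $\theta$ onto the row space has length $\rho=(m^\top G^{-1}m)^{1/2}\le2\|m\|$. By Mehler's formula, conditioning on $z$ multiplies the norm of $\mathrm{He}_k(z_0)$ by $\rho^k$ and preserves orthogonality between degrees. Hence
$$|\mathrm{Cov}(f_1(z_0,\zeta),f_2(z))|\le2\|m\|\,\|f_1\|_{L^2}\|f_2\|_{L^2},\qquad\|\mathbb E[r^*\mid z]\|_{L^2}\le(2\|m\|)^p.\tag{6}$$

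### C.1 Weak model dynamics

**Lemma 6.** With high probability, $W^t$ is regular and $Q^t=1+\lambda_t+o(1)$, uniformly over $t\le n$.

*Proof.* Consider one step from a regular state. By Lemma 10 and Gaussian tail bounds, w.h.p.
$$|z_0|,\ |z_j|,\ |g_j|\le\ell,\qquad|m^\top g|\le\ell\|m\|,\qquad\big|\|x\|^2-d\big|\le\ell\sqrt d .$$
We truncate the increments to this event. All quantities below have polynomially bounded moments, so truncation changes their expectations by $d^{-\omega(1)}$.

The update is $w_j^+=\beta_jw_j+\eta\nu_jg_jx$, where
$$\nu_j=\big(1+\eta^2g_j^2(\|x\|^2-z_j^2)\big)^{-1/2},\qquad\beta_j=\nu_j(1-\eta g_jz_j).$$
Both $\nu_j$ and $\beta_j$ equal $1-\frac12\eta^2dg_j^2+O(\ell h\delta^2)$. Substitution gives, in operator norm and absolute value respectively,
$$G^+-G=-\tfrac12\eta^2d(D_g^2G+GD_g^2)+\eta(zg^\top+gz^\top)+\eta^2\|x\|^2gg^\top+O(\ell h\delta^2),\tag{7}$$
$$Q^+-Q=\frac dN\Big(-\eta^2d\sum_jg_j^2m_j^2+2\eta z_0m^\top g+\eta^2z_0^2\|g\|^2\Big)+O(\ell h\delta^2).\tag{8}$$
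Here we replaced $\beta_j,\nu_j$ by 1 in the second and third terms. This costs $O(\ell h^2N)$ in (7) and $O(\ell h^{3/2})$ in (8).

*Drift of $G$.* For a unit vector $v$, we have $v^\top g=(\psi(y)-\iota r^w)S_v$. Lemma 10 gives $\|r^w\|_{L^4}=O(N^{-1/2})$. With (6), this yields
$$\mathbb E(v^\top g)^2=\mathbb E\psi(y)^2\,\mathbb ES_v^2+O(\delta^2).$$
Let $\varrho_k$ be the fraction of $\mathbb E\sigma'^2$ at Hermite degree $k$. Then
$$\mathbb Egg^\top=\gamma(I+K)+O(\delta^2),\qquad K=D_a\Big(\sum_{k\ge1}\varrho_k\Delta^{\circ k}\Big)D_a ,$$
where $\circ$ is the entrywise product. The matrix $K$ has zero diagonal. Since $\sigma$ is not quadratic, $\varrho_1<1$. Since $\|\Delta^{\circ k}\|\le\|\Delta\|^k$, we get $\|K\|\le\varrho\delta$ with $\varrho=(1+\varrho_1)/2<1$.

Cauchy–Schwarz gives $\|\mathbb Ezg^\top\|=O(1)$. Also, $(\|x\|^2-d)gg^\top$ lies between $\pm\ell\sqrt d\,gg^\top$. So (7) implies
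$$\mathbb E\Delta^+=(1-h)\Delta+hK+O(\ell h\delta^2).$$
The increment in (7) has norm at most $\ell hN$. Its square is at most $\ell h^2(I+Ngg^\top+Nzz^\top)$, whose expectation has norm at most $\ell h^2N$.

*Drift of $Q$.* By (6), $\mathbb E[z_0^2g_j^2]=\gamma(1+\lambda)+O(\delta^2)$. Moreover,
$$\mathbb E[z_0m^\top g]=\mathrm{Cov}(z_0\psi(y),S_m)-\iota\,\mathrm{Cov}(z_0,r^wS_m)=O(\|m\|^2).$$
So (8) implies
$$\mathbb EQ^+=(1-h)Q+h(1+\lambda)+O(\ell h\delta^2),\qquad|Q^+-Q|\le\ell\sqrt{h/N}.$$

*Iteration.* Initially, $\|\Delta^0\|=O(\sqrt{N/d})$ and $Q^0=1+O(\ell/\sqrt N)$ w.h.p. Unroll both recursions up to the first irregular time, setting later martingale differences to zero. At time $t$, the differences have weights $(1-h)^{t-1-i}$. These weights, and their squares, sum to at most $1/h$.

By Lemma 11(b) and a union bound over $t\le n$, the two martingale sums are at most $\ell\sqrt{hN}$ and $\ell/\sqrt N$. Hence, up to and including the first irregular time,
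$$\|\Delta^t\|\le\varrho\delta+\ell\delta^2<\delta,\qquad Q^t=1+\lambda_t+O(\ell\delta^2)<2+\lambda .$$
No such time can therefore occur. ∎

### C.2 Nonlinear transformation of the weak output

**Lemma 7.** Let $c=c_\sigma c_{\mathcal T}$. Uniformly over regular $W$,
$$\mathbb E[\mathcal T(F)(xx^\top-I)]=\tfrac1NW^\top HW,\qquad\|H-cI\|=o(1).$$

*Proof.* Put $\omega=\mathcal T''$. Gaussian integration by parts gives the identity with $H=H_1+H_2$, where $v^\top H_1v=\mathbb E[\omega(F)S_v^2]$ and $H_2$ is diagonal with entries $\sqrt Na_j\mathbb E[\mathcal T'(F)\sigma''(z_j)]$.

*The matrix $H_1$.* Write $z=G^{1/2}\xi$ with $\xi$ standard normal. Let $F^\circ,S_v^\circ$ be defined with $\xi$ in place of $z$. For unit $v$, Lemma 10 shows that this replacement changes $\mathbb E[\omega(F)S_v^2]$ by $O(\sqrt\delta)$.

Removing one summand from $F^\circ$ and using Lindeberg's replacement argument gives
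$$\mathbb E[\omega(F^\circ)\sigma'(\xi_j)^2]=c_{\mathcal T}\mathbb E\sigma'^2+O(N^{-1/2}).$$
For $j\ne k$, expand $\omega(F^\circ)$ to second order in $N^{-1/2}(a_j\sigma(\xi_j)+a_k\sigma(\xi_k))$. Against $\sigma'(\xi_j)\sigma'(\xi_k)$, every term has a factor $\mathbb E\sigma'=0$ or $\mathbb E[\sigma\sigma']=0$. The remainder is $O(N^{-3/2})$. Since $\sum_{j,k}|v_jv_k|\le N$, we obtain $H_1=c_{\mathcal T}\mathbb E\sigma'^2\,I+o(1)$.

*The matrix $H_2$.* The constant part of $\sigma''$ contributes nothing, because either $\mathbb E\sigma''=0$ or $\mathbb E\mathcal T'(F)=2\mathbb EF=0$. Let
$$f(t)=\phi(t)^{-1}\int_t^\infty(\sigma''-\mathbb E\sigma'')\,\phi .$$
Then $tf(t)-f'(t)=\sigma''(t)-\mathbb E\sigma''$, and $f,f'$ are polynomially bounded. Integration by parts gives
$$(H_2)_{jj}=a_j\,\mathbb E\Big[\omega(F)f(z_j)\sum_kG_{jk}a_k\sigma'(z_k)\Big].$$
The terms with $k\ne j$ form $S_{\Delta e_j}$, whose $L^2$ norm is $O(\delta)$. By the same coupling as above, the remaining term is $c_{\mathcal T}\mathbb E[f\sigma']+o(1)$. Finally, $\mathbb E[f\sigma']=\mathbb E[\sigma\sigma'']$. ∎

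### C.3 Restriction to the pre-trained subspace

Let $U=[\theta,U_0]$ be an orthonormal basis of $V$, with $U_0$ a uniform frame in $\theta^\perp$. Define
$$A=\frac d{cN}\,U^\top W^\top HWU .$$
Partition $A$ according to its first coordinate. For $t>0$, let $\mathsf D_t=\mathrm{diag}(\sqrt{1+t},1,\dots,1)$.

**Lemma 8.** With high probability, $\|A_{21}\|=O(\sqrt{s/N})$ and $\|A-\mathsf D_{\lambda_n}\mathsf S\,\mathsf D_{\lambda_n}\|=o(1)$. Here $\mathsf S$ has the law of the sample covariance of $N$ standard normal vectors in $\mathbb R^s$.

*Proof.* Condition on $\theta$ and on a matrix $W$ satisfying Lemma 6. Write $U_0=\Omega(\Omega^\top\Omega)^{-1/2}$, where $\Omega$ has $s-1$ independent standard Gaussian columns in $\theta^\perp$. Then $W\Omega=(G-mm^\top)^{1/2}Z$ for a standard Gaussian $N\times(s-1)$ matrix $Z$. Thus $A=[\mu,Y]^\top(H/c)[\mu,Y]$, with
$$\mu=\sqrt{d/N}\,m,\qquad Y=(G-mm^\top)^{1/2}\,\frac Z{\sqrt N}\,(\Omega^\top\Omega/d)^{-1/2}.$$
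The matrix $H/c$ and both outer factors of $Y$ are $I+o(1)$. Also, $\|Z\|=O(\sqrt N)$ and $\|\mu\|^2=1+\lambda_n+o(1)$.

Up to a bounded matrix factor, $A_{21}$ is $Z^\top/\sqrt N$ applied to a fixed vector of bounded norm. This gives the first claim.

For the second, let $g=R\mu/\|\mu\|$, where $R^2\sim\chi_N^2$ is independent. By rotation invariance of $Z$, the matrix $\mathsf S=[g,Z]^\top[g,Z]/N$ has the stated law. The claim follows because $R/\sqrt N=1+o(1)$. ∎

### C.4 Strong model dynamics

**Lemma 9.** Condition on $(W,V)$ as above. Let $E$ be spanned by the eigenvectors of $A$ with eigenvalues at least $\lambda_{\max}(A)-1/\log d$. With probability $1-o(1)$, we have $\mathrm{dist}(U^\top\hat v,E)^2=o(s/N)$.

*Proof.* In the basis $U$, the iterates are the normalizations of
$$u^{t+1}=(I+\eta_sA_t)u^t,\qquad A_t=b\,\tilde y^t\,U^\top x^tx^{t\top}U,\qquad u^0\sim\mathcal N(0,I_s).$$
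The mean update is
$$P=(1+\eta_sb\,\mathbb E\tilde y)I+\eta_s|c|A/d,$$
and $I/2\preceq P\preceq2I$. By Cauchy–Schwarz and Lemma 10, the covariance of $A_tu$ is at most $C\mathsf v\|u\|^2I$ for every fixed $u$.

Put $e^t=u^t-P^tu^0$ and $\Psi(t)=\mathrm{tr}P^{2t}$. Orthogonality of martingale increments gives
$$\mathbb E\|e^t\|^2\le C\eta_s^2\mathsf v\sum_{i<t}\Psi(t-1-i)\big(\Psi(i)+\mathbb E\|e^i\|^2\big).$$
Chebyshev's sum inequality gives $\Psi(i)\Psi(j)\le s\Psi(i+j)$, and we have $\Psi(t-1)\le4\Psi(t)$. By induction, $\mathbb E\|e^t\|^2\le\varepsilon\Psi(t)$ for $t\le T$, where
$$\varepsilon=8C\eta_s^2\mathsf vsT=O\Big(\frac{s\log^6d}{\Lambda N}\Big)\le1 .$$

For weights $c_i\ge0$ summing to one and independent standard normals $\xi_i$, we have $\mathbb Ee^{-\sum c_i\xi_i^2/(2t)}\le(1+1/t)^{-1/2}$. Hence $\mathbb P(\sum c_i\xi_i^2\le t)\le\sqrt{et}$. With probability $1-o(1)$, therefore,
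$$\|P^Tu^0\|^2\ge\Psi(T)/\log d,\qquad\|e^T\|^2\le\varepsilon\Psi(T)\log d .$$
On $E^\perp$, the eigenvalues of $P$ are at most $1-\eta_s|c|/(2d\log d)$ times its largest one. The component of $P^Tu^0$ there has expected squared norm at most $se^{-|c|\log^2d}\Psi(T)$. Combining these bounds gives squared distance $O(\varepsilon\log^2d)+d^{-\omega(1)}=o(s/N)$. ∎

### C.5 Conclusion

*Part 1* follows from (6) and Lemma 6.

*Part 2.* The claim is trivial unless $N/s$ exceeds a large constant. In that case, since $\lambda_n\ge\lambda/2$, Lemmas 8 and 11(c) give
$$A_{11}\ge1+\lambda/2-o(1),\qquad\|A_{22}\|\le1+\lambda/4 .$$
By interlacing, $A$ has a constant spectral gap, so $E$ is spanned by its top eigenvector $(v_1,v_2)$. The equation $(\lambda_{\max}(A)I-A_{22})v_2=A_{21}v_1$ gives $\|v_2\|=O(\sqrt{s/N})$. Apply Lemma 9.

*Part 3.* Let $v=U^\top\hat v$, and let $e(t)$ be the function in Lemma 11(d). Lemmas 8 and 9 give $v^\top\mathsf D_{\bar\lambda}\mathsf S\,\mathsf D_{\bar\lambda}v\ge e(\bar\lambda)-o(1)$. For fixed $t>0$, test $\mathsf D_t\mathsf S\,\mathsf D_t$ on $\mathsf D_t^{-1}\mathsf D_{\bar\lambda}v$ to obtain
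$$e(\bar\lambda)\le e(t)\Big(1+v_1^2\,\frac{\bar\lambda-t}{1+t}\Big)+o(1).$$
The function $e$ is continuously differentiable. Letting $t\to\bar\lambda$ from both sides shows that $v_1^2\to(1+\bar\lambda)e'(\bar\lambda)/e(\bar\lambda)$ in probability. This is the stated expression, which is the overlap formula of Paul (2007). ∎

## D Technical lemmas

**Lemma 10 (Sums of nearly independent neurons).** Let $G$ be symmetric with unit diagonal and $\|G-I\|\le\delta\le1/2$. Let $z=G^{1/2}\xi$ with $\xi$ standard normal. Suppose $f\in C^1$, $\mathbb Ef=0$, and $f'$ is polynomially bounded. For every $v$ and $r\ge2$,
$$\Big\|\sum_jv_jf(z_j)\Big\|_{L^r}\le Cr^C\|v\|,\qquad\Big\|\sum_jv_j\big(f(z_j)-f(\xi_j)\big)\Big\|_{L^2}^2\le3\delta\|v\|^2\,\mathbb Ef'^2 .$$

*Proof.* The squared norm of the $\xi$-gradient of the first sum is at most $2\sum_jv_j^2f'(z_j)^2$. The first bound follows from Minkowski's inequality and the Gaussian Poincaré inequality $\|Y-\mathbb EY\|_{L^r}\le C\sqrt r\,\|\nabla Y\|_{L^r}$.

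Let $f_k$ be the normalized Hermite coefficients of $f$. The second quantity equals
$$\sum_{k\ge1}f_k^2\,v^\top\big(G^{\circ k}-2(G^{1/2})^{\circ k}+I\big)v .$$
Entrywise multiplication by a positive semidefinite matrix with diagonal at most one does not increase operator norm. Telescoping thus gives $\|K^{\circ k}-I\|\le k\delta$ for $K=G$ and for $K=G^{1/2}$. Conclude using $\sum_kkf_k^2=\mathbb Ef'^2$. ∎

**Lemma 11 (Results from the literature).**

(a) *Ising Poincaré inequality (Eldan et al., 2022, Theorem 1).* Let $\pi(\epsilon)\propto e^{\epsilon^\top K\epsilon/2}$ on $\{\pm1\}^n$, with $0\preceq K\prec I$. For every $f$,
$$(1-\|K\|)\,\mathrm{Var}_\pi f\le\sum_i\mathbb E_\pi\mathrm{Var}(f\mid\epsilon_{-i})\le\sum_i\mathbb E_\pi(\partial_if)^2,$$
where $\partial_if=\frac12(f|_{\epsilon_i=1}-f|_{\epsilon_i=-1})$.

(b) *Matrix Freedman inequality (Tropp, 2011).* Let $\Xi_i$ be symmetric $k\times k$ martingale differences. Suppose $\|\Xi_i\|\le R$ and $\|\sum_i\mathbb E_{i-1}\Xi_i^2\|\le v$ almost surely. Then
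$$\mathbb P\Big(\Big\|\sum_i\Xi_i\Big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

(c) *Gaussian singular values.* For a standard Gaussian $k\times j$ matrix with $k\ge j$, all singular values are within $\sqrt j+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.

(d) *Spiked covariance (Baik and Silverstein, 2006).* Let $\mathsf S$ and $\mathsf D_t$ be as in Lemma 8, and let $N/s\to\kappa\in(0,\infty)$. For fixed $t>0$, the eigenvalue $\lambda_{\max}(\mathsf D_t\mathsf S\,\mathsf D_t)$ converges in probability to
$$e(t)=\begin{cases}(1+t)\big(1+\frac1{\kappa t}\big),&\kappa t^2>1,\\[2pt](1+\kappa^{-1/2})^2,&\kappa t^2\le1.\end{cases}$$
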